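# A Sharp Worst-Case Threshold for Finite-Sample Identification of Non-Gaussian SVARMA Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many observations are needed before independent non-Gaussian shocks pin down the impact matrix of a stable and invertible SVARMA($p,q$) model in $n\ge2$ variables. In the worst case over all admissible coefficients, the answer is nearly quadratic in $nq$.

For any shock densities with finite Fisher information, we construct two systems of which one satisfies a zero restriction on impact and the other violates it by an arbitrary fixed amount. Their samples of size $T$ are asymptotically indistinguishable when $n^2q^2\ge(1+\eta)T\log T$ for some $\eta>0$. The systems have large coefficients and moving average roots near the unit circle.

The construction is essentially optimal. Let $n$ be fixed, $q\ge1$, $p=o(T/\log T)$ and $x=n^2q^2/T=O(\log T)$. Let every shock have bounded moments, bounded Fisher information, and a higher cumulant bounded away from zero. Among pairs of systems whose samples are within a small fixed total variation distance, the largest distance between impact matrices is then $\min\{1,e^{x/2}/\sqrt T\}$, up to a factor of order $(1+x)^{3/2}$. The lower bound applies to all tests and estimators. The upper bound concerns pairs of systems and does not supply an estimator.

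Keywords: Structural VARMA models, non-Gaussianity, near observational equivalence, lower bounds

JEL classification: C12, C13, C32

## 1 Introduction

Building on the results of Lanne, Meitz and Saikkonen (2017) and Gouriéroux, Monfort and Renne (2017) for autoregressions, Funovits (2019) showed that a stable and invertible structural vector autoregressive moving average (SVARMA) model with independent non-Gaussian shocks is identified up to the order and scale of the shocks. He also derived a $\sqrt T$ limit theory for maximum likelihood at a fixed parameter. Two practical conclusions are drawn there: conventional identifying restrictions can be tested, and the parsimony of SVARMA models is an advantage in short samples.

We determine how far the identification result extends to finite samples. The governing quantity is
$$x=n^2q^2/T,$$
where $n$ is the dimension, $q$ the moving average order and $T$ the sample size. When $x=O(\log T)$, two systems can have impact matrices that differ by order $e^{x/2}/\sqrt T$ and still be hard to distinguish (Theorem 1). This holds for any shock densities with finite Fisher information, even if they are known. Hence no estimator is uniformly $\sqrt T$-consistent once $x\to\infty$. Above $x=\log T$, even a unit violation of a zero restriction can be undetectable, although the number of coefficients per equation may still be a vanishing fraction of $T$.

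Conversely, no pair of systems does substantially better (Theorem 3). This requires fixed $n$, shocks that are all non-Gaussian in a quantitative sense, regularity bounds on their densities, and an autoregressive order of at most a small multiple of $T/(1+x)$. For telling two systems apart, the worst-case cost of autoregressive lags is therefore at most about linear, while that of moving average lags is nearly quadratic.

Later work on non-Gaussian SVARMA models removes the invertibility condition but keeps the system fixed as $T$ grows; see Gouriéroux, Monfort and Renne (2020), Velasco (2023) and Funovits (2024). For the reduced form, Wilms et al. (2023) give high-dimensional error bounds that depend on the size of the spectral density and the decay of the autoregressive representation. Paulin and Elvira (2026) obtain near-parametric rates in fixed dimension. Hoesch, Lee and Mesters (2024) treat weak identification caused by nearly Gaussian shocks, which plays no role here. We know of no earlier lower bound for the impact matrix in terms of the lag orders.

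The closest antecedents are the results on near observational equivalence of Sims (1972), Faust and Leeper (1997) and Pötscher (2002); see also Bertanha and Moreira (2020). The idea of hiding a difference between models in a narrow band of frequencies comes from that literature, where the target is typically a long-run quantity. Our target is the response at horizon zero, and we find the exact exponent for given orders. The chain of equations in our example resembles those used by Tsiamis and Pappas (2021) for lower bounds in system identification.

Section 2 sets out the model. Section 3 constructs the example, Section 4 proves that it is sharp, and Section 5 evaluates the bound numerically. Auxiliary proofs are in the Appendix.

The letter $z$ denotes both a complex number and the lag operator, and $\iota_i$ is the $i$-th unit vector. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector or matrix, or of the coefficients of a Laurent series. For a density $f$, $\kappa_\mu(f)$ is its cumulant of order $\mu$. Its Fisher information is $\mathcal I(f)=\int (f')^2/f$, taken to be infinite unless $f$ is absolutely continuous.

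## 2 Model

We work on the parameter space of Funovits (2019), with the shocks scaled to unit variance:
$$a(z)y_t=b(z)B\Sigma\varepsilon_t,\qquad a(z)=I_n-\sum_{j=1}^pa_jz^j,\qquad b(z)=I_n+\sum_{j=1}^qb_jz^j. \tag{1}$$
Neither $\det a(z)$ nor $\det b(z)$ vanishes for $|z|\le1$. The two polynomials are left-coprime, and $(a_p,b_q)$ has full row rank (a void condition if $p=0$ or $q=0$). The matrix $B$ is invertible with unit diagonal, and $\Sigma$ is positive diagonal. The variables $\varepsilon_{i,t}$ are independent over $i$ and $t$, and $\varepsilon_{i,t}$ has a density $f_i$ with mean zero and variance one.

A *system* is a tuple $\theta=(a,b,B,\Sigma,f_1,\dots,f_n)$ with these properties. Its stationary solution is $y_t=k(z)\varepsilon_t$ with $k=a^{-1}bB\Sigma$, and its impact matrix is $k(0)=B\Sigma$. Objects belonging to a second system $\theta^*$ with the same $n,p,q$ carry a star. Throughout,
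$$N=nq,\qquad x=N^2/T .$$

Observational equivalence means that two systems generate the same law for the whole process. To quantify it, let $\Delta_T(\theta,\theta^*)\in[0,1]$ be the total variation distance between the two laws of $(y_1,\dots,y_T)$. Impact matrices are compared by
$$d(\theta,\theta^*)=\min\Big\{1,\ \min_P\big\|(B\Sigma)^{-1}B^*\Sigma^*-P\big\|\Big\},$$
where $P$ ranges over signed permutation matrices. With at most one Gaussian shock, Theorem 1 of Funovits (2019) says that $d=0$ if $\Delta_T=0$ for every $T$. We ask how large $d$ can be when $\Delta_T$ is small.

## 3 Hiding the Instantaneous Shock Transmission

We first construct the two systems and then draw the consequences for testing and estimation.

For intuition, take $y_{1,t}=(1-z)^q\varepsilon_{1,t}$ and $y_{2,t}=\varepsilon_{2,t}$. The data do not change if a polynomial in $t$ of degree below $q$ is added to the first input. Let $Q$ be such a polynomial. Now let each $\varepsilon_{2,s}$ enter the first input with weight $1$ at date $s$ and with weight $Q(s-t)$ at later dates $t$. After subtracting the invisible path $Q(s-t)$, we are left with $1-Q(0)$ at date $s$ and $-Q(s-t)$ at earlier dates. If $Q$ is close to one at $0$ and close to zero at $1,2,\dots,T+q-1$, the impact effect is one while the inputs have hardly moved.

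### 3.1 Constructing the Two Systems

The required polynomial is classical.

**Lemma 1.** *For positive integers $D$ and $M$, there is a real polynomial $Q$ of degree below $D$ with*
$$\sum_{j=0}^{M-1}\big(1_{\{j=0\}}-Q(j)\big)^2\le e^{-D^2/M}.$$

*Proof.* If $D\ge M$, interpolate. Otherwise project on the discrete Chebyshev polynomials $t_0,\dots,t_{D-1}$. They are orthogonal on $\{0,\dots,M-1\}$ and satisfy (Szegő 1975, §2.8)
$$\sum_jt_k(j)^2=\frac{(M+k)!}{(2k+1)(M-k-1)!},\qquad |t_k(0)|=\frac{(M-1)!}{(M-k-1)!}.$$
By induction on $D$, the residual sum of squares is
$$1-\sum_{k<D}\frac{(2k+1)\,(M-1)!^2}{(M+k)!\,(M-k-1)!}=\prod_{j=1}^D\frac{M-j}{M+j-1}.$$
Since $(1-u)/(1+u)\le e^{-2u}$ for $0\le u<1$, the $j$-th factor is at most $e^{-(2j-1)/M}$. ∎

The motivating example uses only $q$ roots and is not strictly invertible. Linking the equations in a chain makes all $N$ roots act on one shock, and damping moves them off the unit circle.

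**Theorem 1.** *Let $n\ge2$, $p\ge0$, $q\ge1$, $T\ge1$ and $\beta\ne0$. Let $f_1,\dots,f_n$ be densities with mean zero and variance one, with $\mathcal I(f_1)<\infty$. Put $M=T+q$ and let $\nu\in\{1,\dots,N-1\}$. There are two systems with these densities such that*
$$a=a^*=I_n,\qquad\Sigma=\Sigma^*=I_n,\qquad B=I_n,\qquad B^*=I_n+\beta\iota_1\iota_2',$$
*all zeros of $\det b$ and $\det b^*$ have modulus at least $1+\nu/M$, and*
$$\Delta_T(\theta,\theta^*)\le|\beta|\sqrt{\mathcal I(f_1)M}\,\exp\Big(-\frac{(N-\nu)^2}{2M}\Big). \tag{2}$$

*Proof.* **An invisible path.** Put $\rho=e^{-\nu/M}$. For $\gamma>0$, to be chosen large, let
$$\Gamma(z)=(1-\rho z)^qI_n-\gamma\sum_{i<n}\iota_i\iota_{i+1}' .$$
Take $Q$ from Lemma 1 with $D=N-\nu$, and define $\varphi_t\in\mathbb R^n$ for $t\in\mathbb Z$ by
$$\varphi_{1,t}=\rho^t(1+t/M)^\nu Q(-t),\qquad \varphi_{i+1,t}=\gamma^{-1}(1-\rho z)^q\varphi_{i,t}.$$
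The first component is $\rho^t$ times a polynomial of degree below $N$, so $(1-\rho z)^N$ annihilates it. Hence $\Gamma(z)\varphi_t=0$ for all $t$.

Write $\ell_j=1_{\{j=0\}}\iota_1-\varphi_{-j}$ for $0\le j<M$. The factor $(e^{j/M}(1-j/M))^\nu$ lies in $[0,1]$ and equals one at $j=0$. Therefore
$$\sum_{j=0}^{M-1}\ell_{1,j}^2\le e^{-(N-\nu)^2/M}. \tag{3}$$
The numbers $\ell_{1,j}$ do not depend on $\gamma$. The other components of $\ell_j$ tend to zero as $\gamma\to\infty$.

**The systems.** Let $g(z)=\sum_{t\ge0}g_tz^t=\iota_1+\sum_{t\ge1}\varphi_tz^t$, which converges for $|z|<1/\rho$. Set
$$b(z)=\Gamma(0)^{-1}\Gamma(z),\qquad b^*(z)B^*=b(z)\big(I_n+\beta g(z)\iota_2'\big).$$
Then $b(0)=b^*(0)=I_n$. For $t>q$, the coefficient of $z^t$ in $\Gamma(z)g(z)$ is $\Gamma(z)\varphi_t=0$. Thus $b^*$ is a polynomial of degree at most $q$. Moreover,
$$\det b(z)=(1-\rho z)^N,\qquad\det b^*(z)=(1-\rho z)^N\big(1+\beta\iota_2'g(z)\big).$$
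The series $\gamma\iota_2'g(z)$ does not depend on $\gamma$. So $\det b^*-\det b$ is $\gamma^{-1}$ times a fixed polynomial of degree at most $N$. For large $\gamma$, $\det b^*$ has degree exactly $N$ and all its zeros are near $1/\rho>1+\nu/M$. In particular, $b_q$ and $b_q^*$ are non-singular. Coprimeness holds because $a=I_n$, so both are systems for every $p$.

**The distance.** Under $\theta$, the sample is obtained by applying $b(z)$ to the inputs $\varepsilon_t$, $1-q\le t\le T$. Under $\theta^*$, the same map is applied to
$$\varepsilon_t+\beta\sum_{s\le t}g_{t-s}\varepsilon_{2,s}.$$
The sample is unchanged if we subtract $\beta\sum_{s\le T}\varphi_{t-s}\varepsilon_{2,s}$. This series converges because $\varphi_t$ decays geometrically as $t\to+\infty$. We may thus use the inputs
$$\xi_t=\varepsilon_t+\beta\sum_{s=t}^T\ell_{s-t}\varepsilon_{2,s},\qquad 1-q\le t\le T,$$
and $\Delta_T$ is at most the total variation distance between the stacked vectors $\varepsilon$ and $\xi$.

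Write $\xi=A_\gamma\varepsilon$. As $\gamma\to\infty$, $A_\gamma$ tends to the invertible map $A_\infty$ that adds
$$v_t=\beta\sum_{s=t}^T\ell_{1,s-t}\varepsilon_{2,s}$$
to $\varepsilon_{1,t}$ and fixes the other components. The density of $A\varepsilon$ is $L^1$-continuous in the invertible matrix $A$. It therefore suffices to bound the distance between $\varepsilon$ and $A_\infty\varepsilon$ by half the right side of (2).

Condition on components $2,\dots,n$. The map $A_\infty$ then translates the product density $F=f_1^{\otimes M}$ by the fixed vector $v$. The scores $(f_1'/f_1)(\varepsilon_{1,t})$ are independent and centred, so
$$\tfrac12\int|F(u-v)-F(u)|\,du\le\tfrac12\int|v'\nabla F|\le\tfrac12\sqrt{\mathcal I(f_1)}\,\|v\|.$$
By (3), $\mathbb E\|v\|^2\le\beta^2Me^{-(N-\nu)^2/M}$. Taking expectations completes the proof. ∎

### 3.2 Consequences for Testing and Estimation

The difference between the two systems is not a matter of labelling: $d(\theta,\theta^*)=\min\{1,|\beta|\}$, and both $B$ and $B^*$ obey identification scheme A of Funovits (2019).

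Any test of $B_{12}=0$ with level $\alpha$ has power at most $\alpha+\Delta_T$ at $\theta^*$. Any estimator of $B_{12}$ errs by at least $|\beta|/2$ with probability at least $(1-\Delta_T)/2$ under one of the two systems.

Fix $\beta$, $f_1$ and $\eta>0$, and let $N^2\ge(1+\eta)T\log T$ and $\nu=o(N)$. Then the right side of (2) tends to zero. Indeed, along subsequences with $q=o(T)$ we have $M\sim T$, and along those with $q/T$ bounded away from zero, $(N-\nu)^2/M$ grows at least linearly in $M$. The dimension may grow here, so the conclusion covers $q=1$ with many variables. The choice $\nu=\lceil\sqrt M\rceil$ is allowed, and it keeps all roots at distance at least $M^{-1/2}$ from the unit circle.

The direction of a recursive ordering can be hidden as well. Take $n=2$ and $\beta=-1$, and premultiply the data by $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Up to the order and sign of the shocks, the two impact matrices become
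$$\begin{pmatrix}1&0\\1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

## 4 Sharpness of the Construction

We first bound $d$ under a high-level assumption on forecast errors. We then verify that assumption for every system of given orders. Fix an integer $r\ge3$ and a number $K\ge1$.

**Assumption 1.** *Each shock density $f$ of $\theta$ and $\theta^*$ satisfies*
$$\mathcal I(f)\le K,\qquad\int u^{4r}f(u)\,du\le K,\qquad\max_{3\le\mu\le r}|\kappa_\mu(f)|\ge1/K.$$

The densities may differ across shocks and between the two systems. Unlike Theorem 1, this section does not allow a Gaussian shock.

**Assumption 2.** *Either $\Delta_T(\theta,\theta^*)\le\tau_0$, where $\tau_0=\tau_0(r,K)>0$ is the constant defined in Appendix A, or all densities are log-concave and $\Delta_T(\theta,\theta^*)\le\tau$ for a fixed $\tau<1$.*

From now on, $c$, $C$ and the constants in $O(\cdot)$ within proofs depend only on $n,r,K$ and, in the second case, $\tau$.

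### 4.1 A Bound in Terms of High-Level Assumptions

Fix a block $\mathcal T$ of $J$ consecutive dates. A scalar process $Z_t$ is *observable* if it is a time-invariant linear filter of $y$ that involves only $y_1,\dots,y_T$ when $t\in\mathcal T$. It is *flat* if, in addition, under at least one of the two systems
$$\operatorname{Var}\Big(\sum_{t\in\mathcal T}\omega_tZ_t\Big)\le\|\omega\|^2\quad\text{for all }\omega\in\mathbb R^{\mathcal T}.$$

The first tool says that close systems have close cumulants.

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $2\le\mu\le r$. Let $Z^2,\dots,Z^\mu$ be flat, and let $U$ be observable with variance at most $\Lambda$ under one of the systems. Then*
$$\big|\operatorname{cum}(U_t,Z^2_t,\dots,Z^\mu_t)-\operatorname{cum}^*(U_t,Z^2_t,\dots,Z^\mu_t)\big|\le C\sqrt{\Lambda/J},$$
*and $U_t$ has variance at most $C\Lambda$ under both systems.*

The second shows that a two-sided filter nearly inverts a moving average, wherever its roots lie.

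**Lemma 3.** *Let $h\ne0$ be a real polynomial of degree at most $D<J$. There is a real Laurent polynomial $v$ such that $v$ and $\psi=vh$ contain only powers $z^j$ with $|j|<J$, $0\le\psi\le1$ on the unit circle, and*
$$\|1-\psi\|^2\le1-\psi_0\le D/J,$$
*where $\psi_0$ is the constant coefficient of $\psi$.*

Two-sided filters recover the shocks. Measuring their effect on impact also takes a one-sided forecast, and the quality of that forecast determines the bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $J$ be a positive integer with $11J\le T$ and $p\le cJ$. Suppose there are matrix polynomials $W,W^*$ of degree at most $T-9J$ with*
$$W(0)=(B\Sigma)^{-1},\quad W^*(0)=(B^*\Sigma^*)^{-1},\quad\mathbb E\|W(z)y_t\|^2\le\Lambda,\quad\mathbb E^*\|W^*(z)y_t\|^2\le\Lambda.$$
*Then*
$$d(\theta,\theta^*)\le C\sqrt\Lambda\,\Big(\frac NJ+\frac1{\sqrt J}\Big).$$

The first step of the proof uses a principle from blind deconvolution (Shalvi and Weinstein 1990): a large cumulant forces a large filter coefficient. The second is a quantitative substitute for the Darmois–Skitovich theorem.

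*Proof.* Put $\delta=N/J+J^{-1/2}$. Since $d\le1$ and $\Lambda\ge1$, we may assume that $\sqrt\Lambda\delta$ and $\delta$ are smaller than any given constant, and that $np+N<J$. Take $\mathcal T=\{T-6J+1,\dots,T-5J\}$. We repeatedly use that, for independent variables $\xi_k$,
$$\operatorname{cum}\Big(\sum_kx^1_k\xi_k,\dots,\sum_kx^\mu_k\xi_k\Big)=\sum_k\kappa_\mu(\xi_k)\,x_k^1\cdots x_k^\mu. \tag{4}$$

**Step 1: each recovered shock loads on a shock of the other system.** Let $h=\det b$ and
$$A(z)=h(z)k(z)^{-1}=(B\Sigma)^{-1}\operatorname{adj}(b(z))\,a(z),$$
a polynomial of degree at most $p+(n-1)q$. Take $v$ and $\psi$ from Lemma 3 with $D=N$, and put $e_t=v(z)A(z)y_t$. This involves only $y_s$ with $t-2J<s<t+J$. Under $\theta$ we have $e_t=\psi(z)\varepsilon_t$, so the components of $e_t$ are flat. Define $e_t^*$ from $\theta^*$ in the same way.

Under $\theta^*$ we have $e_t=F(z)\varepsilon^*_t$, where $F=vAk^*=\sum_{j>-J}F_jz^j$. By Lemma 2, $\|F\|\le C$.

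Fix $i$, and choose $\mu\in\{3,\dots,r\}$ such that $\kappa=\kappa_\mu(f_i)$ has $|\kappa|\ge1/K$. By (4), the $\mu$-th cumulant of $e_{i,t}$ is $\kappa+O(\delta)$ under $\theta$. Under $\theta^*$ its modulus is at most $C\max_{j,l}|F_{j,il}|^{\mu-2}$. Lemma 2 therefore gives a pair $(j,l)$ with
$$|F_{j,il}|\ge c_1,$$
where the constant $c_1>0$ does not depend on $c$.

The lag $j$ cannot be remote. The Laurent polynomial $(\det a^*)F$ contains only powers below $J+np+N<2J$. Apply Lemma 3 to $\det a^*$ with $D=np$ to obtain $\tilde\psi$. Then $\tilde\psi F$ contains only powers below $3J$. If $j\ge3J$, then $F_{j,il}$ is a coefficient of $(1-\tilde\psi)F_{il}$, and the Cauchy–Schwarz inequality gives
$$|F_{j,il}|\le\|1-\tilde\psi\|\,\|F\|\le C\sqrt{np/J}.$$
This is below $c_1$ for small $c$. Hence $-J<j<3J$.

**Step 2: the loading is $\pm1+O(\delta)$.** Put $X_t=e_{i,t}$ and $X_t^*=e^*_{l,t-j}$. By the bounds on $j$, both are observable, and hence flat. Write $\alpha^*=F_{j,il}$. Separating one shock from the rest, we have
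$$\begin{aligned}
\text{under }\theta:&\quad X_t=(1+O(\delta))\,\varepsilon_{i,t}+R_1,&&X_t^*=\alpha\,\varepsilon_{i,t}+R_2,\\
\text{under }\theta^*:&\quad X_t^*=(1+O(\delta))\,\varepsilon^*_{l,t-j}+R_3,&&X_t=\alpha^*\varepsilon^*_{l,t-j}+R_4.
\end{aligned}$$
Each remainder is a linear form in the other shocks. By Lemma 3, $R_1$ and $R_3$ have variance at most $\delta$. Let $s_2,s_4$ be the standard deviations of $R_2,R_4$, and put $s=s_2+s_4$ and $\eta=\delta+s\sqrt\delta$.

Lemma 2, applied to the variances and the covariance of $X_t$ and $X_t^*$, gives
$$\alpha^2+s_2^2=1+O(\delta),\qquad\alpha^{*2}+s_4^2=1+O(\delta),\qquad\alpha=\alpha^*+O(\eta). \tag{5}$$

Next apply it to the cumulant of $m$ copies of $X_t$ and $\mu-m$ copies of $X_t^*$, for $m=1,2$. Both variables occur in this cumulant. By the Cauchy–Schwarz inequality, the remainders therefore contribute $O(s\sqrt\delta)$ to (4). With $\kappa^*=\kappa_\mu(f_l^*)$, and with $\alpha$ replaced by $\alpha^*$ using (5), we obtain
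$$\kappa(\alpha^*)^{\mu-1}=\kappa^*\alpha^*+O(\eta),\qquad\kappa(\alpha^*)^{\mu-2}=\kappa^*\alpha^{*2}+O(\eta).$$

Eliminating $\kappa^*$ yields $\kappa(\alpha^*)^{\mu-2}(1-\alpha^{*2})=O(\eta)$. Since $|\alpha^*|\ge c_1$, we get $1-\alpha^{*2}=O(\eta)$. Now (5) implies $s^2=O(\delta+s\sqrt\delta)$. Hence $s^2=O(\delta)$ and $\eta=O(\delta)$. All four remainders thus have variance $O(\delta)$, and for some sign $\varsigma$,
$$\alpha=\varsigma+O(\delta),\qquad\alpha^*=\varsigma+O(\delta),\qquad\kappa^*=\varsigma^\mu\kappa+O(\delta). \tag{6}$$

**Step 3: the dates and the impact effects agree.** Put $u_t=W(z)y_t$ and $u_t^*=W^*(z)y_t$. The components of $u_t$ and of $u^*_{t-j}$ are observable. Under $\theta$, the coefficient of $\varepsilon_t$ in $u_t$ is $I_n$. Under $\theta^*$, we have $u_t=\sum_mG_m\varepsilon^*_{t-m}$, with $G_m=0$ for $m<0$ and
$$G_0=(B\Sigma)^{-1}B^*\Sigma^*.$$

Apply Lemma 2 componentwise to the cumulant of $u_t$ and $\mu-1$ copies of $X_t$. Every coefficient of $u_t$ is $O(\sqrt\Lambda)$ under both systems. Since $\mu-1\ge2$, the remainders of $X_t$ contribute $O(\sqrt\Lambda\delta)$ to (4). Thus
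$$\kappa\iota_i=\kappa^*(\alpha^*)^{\mu-1}G_j\iota_l+O(\sqrt\Lambda\delta),$$
and by (6),
$$G_j\iota_l=\varsigma\iota_i+O(\sqrt\Lambda\delta). \tag{7}$$
In particular $G_j\neq0$, so $j\ge0$.

The same comparison for $u^*_{t-j}$ and $\mu-1$ copies of $X_t^*$ shows that, under $\theta$, the coefficient of $\varepsilon_{i,t}$ in $u^*_{t-j}$ is $\varsigma\iota_l+O(\sqrt\Lambda\delta)$. This is non-zero, so $j\le0$.

Hence $j=0$. By (7), for every $i$ some column of $G_0$ equals $\pm\iota_i+O(\sqrt\Lambda\delta)$. Different values of $i$ require different columns. So $G_0$ is within $O(\sqrt\Lambda\delta)$ of a signed permutation matrix. ∎

Theorem 2 also shows that ill-conditioning is unavoidable in examples of our kind. Suppose that $p\le cT$ and that $\mathbb E\|(B\Sigma)^{-1}y_t\|^2$ and its starred analogue are bounded. Constant filters $W,W^*$ and $J=\lfloor T/11\rfloor$ then give $d=O(N/T+T^{-1/2})$.

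### 4.2 A Bound in Terms of the Lag Orders

It remains to bound the forecast error over the whole parameter space. Bounds of the form $\exp(CD^2/m)$ for polynomials with prescribed zeros go back to Halász; see Totik and Varjú (2007), Totik (2012) and, for the dual inequalities, Erdélyi (2017). We need $C=1+o(1)$, and so include a proof in Appendix B.

**Lemma 4.** *Let $h$ be a real polynomial of degree at most $D$, with $h(0)=1$ and no zeros in $|z|\le1$. For every $m\ge1$ there is a real polynomial $w$ of degree at most $m$ with $w(0)=1$ and*
$$\|wh\|^2\le\exp\Big(\frac{D(D+1)}{m+1}\Big).$$

**Theorem 3.** *Under Assumptions 1 and 2, if $p\le cT/(1+x)$, then*
$$d(\theta,\theta^*)\le C(1+x)^{3/2}\,\frac{e^{x/2}}{\sqrt T}.$$

*Proof.* Since $d\le1$, we may assume that $(1+x)^{3/2}/\sqrt T$ is small. Put $J=\lfloor T/(20(1+x))\rfloor$ and $m=T-10J$. Since $N=\sqrt{xT}$,
$$N/J+J^{-1/2}\le C(1+x)^{3/2}/\sqrt T.$$
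For small $c$, the condition on $p$ in Theorem 2 holds, and the polynomial $A$ in its proof has degree at most $J$.

Take $w$ from Lemma 4 with $h=\det b$ and $D=N$, and put $W=wA$. Then $W$ has degree at most $T-9J$, $W(0)=(B\Sigma)^{-1}$, and $W(z)y_t=w(z)h(z)\varepsilon_t$ under $\theta$. Moreover,
$$\frac{N(N+1)}{m}\le\Big(x+\frac NT\Big)\Big(1+\frac1{1+x}\Big)\le x+3.$$
Define $W^*$ likewise, and apply Theorem 2 with $\Lambda=ne^{x+3}$. ∎

The two bounds can now be combined. Fix $n\ge2$, values $r,K$ for which Assumption 1 can be met, and $0<\tau\le\tau_0$. Let $\Omega_T$ be the supremum of $d(\theta,\theta^*)$ over pairs that satisfy Assumption 1 and $\Delta_T\le\tau$.

**Corollary.** *Let $T\to\infty$ with $q\ge1$, $p=o(T/\log T)$ and $x=O(\log T)$. For large $T$, with constants that may also depend on $\tau$,*
$$c\min\Big\{1,\frac{e^{x/2}}{\sqrt T}\Big\}\le\Omega_T\le C(1+x)^{3/2}\frac{e^{x/2}}{\sqrt T}.$$
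*In particular:*

1. *$\Omega_T=O(T^{-1/2})$ if and only if $q=O(\sqrt T)$.*
2. *If $n^2q^2/(T\log T)\to\lambda<1$, then $\Omega_T=T^{-(1-\lambda)/2+o(1)}$.*
3. *If $n^2q^2/(T\log T)\to\lambda>1$, then $\Omega_T=1$ for large $T$.*

*Proof.* The upper bound is Theorem 3. For the lower bound and for the third claim, use Theorem 1 with $\nu=1$ and
$$\beta=\min\big\{1,\ \tau(KM)^{-1/2}e^{(N-1)^2/(2M)}\big\}.$$
Here $M\sim T$ and $(N-1)^2/M=x+o(1)$. ∎

For log-concave densities, Theorem 3 holds for every $\tau<1$. Thus, under Assumption 1 and $p=o(T/(1+x))$, any sequence of log-concave pairs with $d\sqrt T(1+x)^{-3/2}e^{-x/2}\to\infty$ can be distinguished with error probabilities tending to zero.

## 5 Numerical Illustration

The bound (2) contains no unspecified constants. We evaluate it with $\beta=1$ and $\nu=1$ for Laplace shocks, for which $\mathcal I(f_1)=2$. The last column bounds the excess of power over size for any test of $B_{12}=0$, at the alternative with $B_{12}=1$ from Theorem 1.

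| $n$ | $q$ | $T$ | $x$ | Bound on $\Delta_T$ |
|---|---|---|---|---|
| 3 | 2 | 259 | 0.14 | uninformative |
| 16 | 4 | 259 | 15.8 | 0.013 |
| 8 | 12 | 480 | 19.2 | 0.004 |
| 100 | 1 | 480 | 20.8 | 0.002 |

The first row has the dimensions of the application in Funovits (2019), which lies far below the threshold. The third corresponds to forty years of monthly data on eight variables with one year of moving average lags. There, a 5% test that is valid on the whole parameter space has power at most 5.4% against some unit violation of the restriction.

## 6 Conclusion

Stability, invertibility and non-Gaussianity identify the impact matrix in the population. They do not make it uniformly learnable once $nq$ exceeds $\sqrt{T\log T}$ by a fixed factor. Under the conditions of the Corollary, this is the exact threshold for distinguishing pairs of systems, and $\sqrt T$ accuracy is lost as soon as $q/\sqrt T$ is unbounded. Uniform guarantees for larger models need a further restriction, for example on forecast errors relative to the impact matrix. We have not shown that a single estimator attains the pairwise rate below the threshold.

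## Appendix A. Cumulants of Close Systems

**Lemma 5.** *Let Assumption 1 hold, and let $S$ be a polynomial of degree at most $r$ in $y_1,\dots,y_T$.*

*(i) $\operatorname{Var}S\le C\,\mathbb E\|\nabla S\|^2$, where the gradient is taken with respect to all shocks.*

*(ii) Under Assumption 2, $\mathbb E^*S^2\le C\,\mathbb ES^2$ and $\mathbb ES^2\le C\,\mathbb E^*S^2$.*

*Proof.* Let $\xi$ be a single shock and $P$ a univariate polynomial of degree at most $r$. The coefficient norm $\|P\|$ and the $L^2$ and $L^4$ norms of $P(\xi)$ are equivalent, with constants depending only on $r$ and $K$. The moment bound gives one direction. For the other, $|\xi|\le2$ with probability at least $3/4$, and the density is bounded by $\int|f'|\le\sqrt K$. By the Remez inequality, the set $\{|u|\le2:|P(u)|<c\|P\|\}$ has length at most $1/(4\sqrt K)$ for small $c$. So $|P(\xi)|\ge c\|P\|$ with probability at least $1/2$.

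In proving (i) and (8) below, we may suppose that $S$ depends on finitely many shocks $\xi_1,\xi_2,\dots$. The general case follows by truncating the moving average representation of $y_t$, which converges in $L^{4r}$.

(i) The norm equivalence gives $\operatorname{Var}P(\xi)\le C\,\mathbb EP'(\xi)^2$. Apply this to each coordinate in the Efron–Stein inequality.

(ii) We first show, by induction on the degree, that
$$\|S\|_{L^4}\le C\|S\|_{L^2}. \tag{8}$$
The $k$-th martingale difference of $S$ is $D_k=\sum_{m=1}^r\chi_{k,m}(\xi_k)S_{k,m}$. Here the $\chi_{k,m}$ are the orthonormal polynomials of $\xi_k$, and $S_{k,m}$ is a polynomial in $\xi_1,\dots,\xi_{k-1}$ of lower degree than $S$. Independence and the induction hypothesis give $\|D_k\|_{L^4}\le C\|D_k\|_{L^2}$. By the inequalities of Burkholder and Minkowski,
$$\|S-\mathbb ES\|_{L^4}^2\le C\sum_k\|D_k\|_{L^4}^2\le C\operatorname{Var}S,$$
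which proves (8).

By (8) and the Paley–Zygmund inequality, there is $\tau_0=\tau_0(r,K)>0$ such that the event $\{S^2\ge\frac12\mathbb E^*S^2\}$ has probability at least $2\tau_0$ under $\theta^*$. If $\Delta_T\le\tau_0$, it has probability at least $\tau_0$ under $\theta$. Hence $\mathbb ES^2\ge\frac12\tau_0\mathbb E^*S^2$.

If the densities are log-concave, so is the law of the sample. Theorem 8 of Carbery and Wright (2001) states that, under a log-concave law in any dimension, a polynomial of degree at most $r$ satisfies
$$\mathbb P\big(|S|<u\|S\|_{L^2}\big)\le Cr\,u^{1/r}.$$
Choose $u$ so that the right side is at most $(1-\tau)/2$. The event $\{S^2\ge u^2\mathbb E^*S^2\}$ then has probability at least $(1-\tau)/2$ under $\theta$, and we conclude as before. The reverse inequality follows by symmetry. ∎

*Proof of Lemma 2.* Apply Lemma 5(ii) to linear statistics. Under both systems, $\operatorname{Var}U_t\le C\Lambda$, and $\operatorname{Var}(\sum_t\omega_tZ_t)\le C\|\omega\|^2$ for every flat $Z$. Sums over $t$ run over $\mathcal T$.

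We now work under $\theta$. The gradient of a linear statistic is non-random, and its squared norm is the variance. Thus $\|\sum_t\omega_t\nabla Z_t\|^2\le C\|\omega\|^2$ for every $\omega$.

Let $V_t$ be a product of between $1$ and $r-1$ flat processes, and let $V_t^{(m)}$ omit the $m$-th factor. The product rule gives, for any weights $\omega_t$, random or not,
$$\Big\|\sum_t\omega_t\nabla V_t\Big\|^2\le C\sum_m\sum_t\omega_t^2\big(V_t^{(m)}\big)^2. \tag{9}$$
The $L^{2r}$ norm of a linear form in the shocks is at most $C$ times its standard deviation. Hence Hölder's inequality and Lemma 5(i) yield, for non-random weights,
$$\operatorname{Var}\Big(\sum_t\omega_tV_t\Big)\le C\|\omega\|^2. \tag{10}$$

Consider the statistic
$$S=\sum_t\big\{U_t(V_t-\mathbb EV_t)-\mathbb E(U_tV_t)\big\},$$
which has mean zero under $\theta$. Its gradient is
$$\nabla S=\sum_tU_t\nabla V_t+\sum_t(V_t-\mathbb EV_t)\nabla U_t.$$
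By (9) with $\omega_t=U_t$, the first sum has expected squared norm at most $CJ\Lambda$. By (10), applied to each coordinate, the second has expected squared norm at most $C\sum_t\|\nabla U_t\|^2\le CJ\Lambda$. Both parts of Lemma 5 now give $\mathbb E^*S^2\le CJ\Lambda$.

By stationarity and $\mathbb E^*U_t=0$, we have $\mathbb E^*S=J\{\mathbb E^*(U_tV_t)-\mathbb E(U_tV_t)\}$. Therefore
$$|\mathbb E^*(U_tV_t)-\mathbb E(U_tV_t)|\le C\sqrt{\Lambda/J}.$$
Taking $U$ flat shows that moments of flat processes up to order $r$ differ by at most $C/\sqrt J$. The cumulant in Lemma 2 is a fixed linear combination of products of moments. Each product has one factor containing $U_t$, of size $O(\sqrt\Lambda)$, and its other factors are $O(1)$. The claim follows. ∎

## Appendix B. The Two Filters

Lemma 3 is a discrete relative of the interior bounds for exponential sums of Borwein and Erdélyi (2000).

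*Proof of Lemma 3.* The real polynomials of degree below $J$ that are divisible by $h$ form a space of dimension at least $J-D$. Let $(\phi_m)$ be a basis that is orthonormal for the coefficient norm, and put
$$\psi(z)=\frac1J\sum_m\phi_m(z)\phi_m(1/z),\qquad v=\psi/h.$$
Both contain only powers with $|j|<J$. On the unit circle, Bessel's inequality for the vector $(1,z,\dots,z^{J-1})$ gives $0\le\psi\le1$. Also $\psi_0\ge1-D/J$. Averaging $(1-\psi)^2\le1-\psi$ over the circle completes the proof. ∎

The next proof computes one integral over stable polynomials in two ways: by their roots and by their partial autocorrelations. The second parametrization is that of Barndorff-Nielsen and Schou (1973), in complex form. The link between the two is familiar from truncated random unitary matrices (Killip and Kozhan 2017).

*Proof of Lemma 4.* Let $\mathbb D$ be the open unit disc, and write $h(z)=\prod_{j=1}^D(1-\bar\zeta_jz)$ with $\zeta_j\in\mathbb D$. For a monic complex polynomial $\Phi$ of degree $m$, put $\Phi^\dagger(z)=z^m\overline{\Phi(1/\bar z)}$. Let $\mathcal S_m\subset\mathbb C^m$ be the set of those $\Phi$ with all roots in $\mathbb D$, and define
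$$H_m=\int_{\mathcal S_m}\prod_{j=1}^D|\Phi^\dagger(\zeta_j)|^2\,d\Phi,$$
with Lebesgue measure on the coefficients.

In terms of the roots $z_1,\dots,z_m$, and with area measure on $\mathbb D$,
$$H_m=\frac1{m!}\int_{\mathbb D^m}\prod_{i<l}|z_i-z_l|^2\prod_i|h(z_i)|^2.$$
By Andréief's identity, this is the Gram determinant of $h,zh,\dots,z^{m-1}h$ in $L^2(\mathbb D)$. Hence
$$\frac{H_{m+1}}{H_m}=\min_{\Phi\text{ monic of degree }m}\int_{\mathbb D}|\Phi h|^2. \tag{11}$$

The Schur–Cohn recursion $(\Phi,\alpha)\mapsto\Psi=z\Phi-\bar\alpha\Phi^\dagger$ maps $\mathcal S_m\times\mathbb D$ bijectively onto $\mathcal S_{m+1}$. The constant coefficient of $\Psi$ is $-\bar\alpha$. Its other $m$ free coefficients arise from those of $\Phi$ through a map $I-L$, where $L$ is conjugate-linear and $L^2=|\alpha|^2I$. Multiplication by $\sqrt{-1}$ exchanges the real eigenspaces of $L$ for $\pm|\alpha|$. The real Jacobian is therefore $(1-|\alpha|^2)^m$.

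Furthermore,
$$\Psi^\dagger(\zeta_j)=\Phi^\dagger(\zeta_j)(1-\alpha s_j),\qquad s_j=\zeta_j\Phi(\zeta_j)/\Phi^\dagger(\zeta_j).$$
Here $|s_j|\le1$, because $\Phi/\Phi^\dagger$ is a Blaschke product. So the coefficient of $\alpha^k$ in $\prod_j(1-\alpha s_j)$ has modulus at most $\binom Dk$. Distinct powers of $\alpha$ are orthogonal under radial weights. Integrating out $\alpha$ gives
$$\frac{H_{m+1}}{H_m}\le\pi\sum_{k=0}^D\binom Dk^2\frac{k!\,m!}{(m+k+1)!}\le\frac\pi{m+1}\,e^{D^2/(m+1)}.$$

Let $\Phi$ attain the minimum in (11). Since $\Phi h$ has degree at most $m+D$, we have $\int_{\mathbb D}|\Phi h|^2\ge\pi\|\Phi h\|^2/(m+D+1)$. Thus
$$\|\Phi h\|^2\le\Big(1+\frac D{m+1}\Big)e^{D^2/(m+1)}\le e^{D(D+1)/(m+1)}.$$
On the unit circle $|\Phi^\dagger|=|\Phi|$, so $\Phi^\dagger h$ obeys the same bound, and $\Phi^\dagger(0)=1$. Let $w$ be obtained from $\Phi^\dagger$ by taking real parts of the coefficients. Since $h$ is real, $\|wh\|\le\|\Phi^\dagger h\|$. ∎
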